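# A SHORT PROOF OF NON-DISCOUNTED OPTIMALITY IN IRREDUCIBLE CONTROLLED MARKOV SET-CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract** Hosaka and Kurano studied finite controlled Markov set-chains in which every admissible transition matrix is primitive. They proved that two successive optimality equations have essentially unique solutions, and that these select a policy whose interval of Abel-mean rewards is maximal among stationary policies. We give a short self-contained proof which needs only irreducibility. One elementary lemma on maxima and minima of operators yields existence, uniqueness and the description of the maximizing policies together. The proof uses no fixed point theorem, stationary distribution, a priori span bound or iterative scheme.

## 1. Introduction

A controlled Markov set-chain is a Markov decision process whose transition probabilities are known only to lie in given intervals, within which they may change at every step. Kurano et al. [11] built this model on Hartfiel's Markov set-chains [5] and treated discounted rewards. Hosaka and Kurano [7] let the discount factor tend to 1. Their main result ([7], Theorem 4.1, with Lemmas 4.2 and 4.3) obtains an optimal stationary policy from two optimality equations, one for each end of the reward interval. Their proof combines limit and fundamental matrices, semicontinuity of minimizer sets, Kakutani's theorem, discounted contractions and policy improvement.

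Other routes to such equations are known. One passes to the vertices of the uncertainty sets (cf. [2][14]) and applies the theory of finite stochastic games, for instance Hoffman and Karp's nested version [6] of Howard's policy iteration [9]. Another bounds the span of the discounted values [15], or of the orbits of the dynamic programming operator [4], and then takes limits. Under a scrambling condition, a span contraction is also available [8].

The theorem requires more than solvability. The solution must be unique, and a policy that misses the maximum in even one state must be strictly worse. The object of this paper is to obtain all three facts in one step. We single out a property of operators, called rigidity, which passes to a maximum or a minimum by three one-line implications (Lemma 2.2). The same lemma then handles the worst transition matrix, the best transition matrix and both optimality equations.

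The closest earlier argument is policy improvement [6][9], whose use for a fixed set-chain is credited in [7] to Takahashi [13]. From it we take the idea that a policy of extreme gain already solves the optimality equation. Kozyakin [10] uses a related extremal argument for spectral radii. Writing an operator as an attained extremum of simpler ones is standard (cf. [1][3]). For a single matrix, rigidity is an additive analogue of the subinvariance theorem of Perron–Frobenius theory (cf. [12]). Our contribution is the observation that this two-sided property is inherited by extrema, which makes the iterations and the separate uniqueness and strictness arguments unnecessary. No result of the cited works is used in the proofs.

We now fix the notation and the model, following [7]. Inequalities and extrema of vectors are taken componentwise, $\|\cdot\|$ is the maximum norm, and $\mathbf e=(1,\dots,1)'$. A vector is *constant* if it is a multiple of $\mathbf e$.

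Let $S=\{1,\dots,n\}$ be the states and $A$ a finite nonempty set of actions. Each pair $(i,a)$ has a reward $r(i,a)\ge0$ and a nonempty compact set

$$\boldsymbol q(i,a)=\{q\mid q\text{ is a probability row vector},\ \underline q(\cdot|i,a)\le q\le\overline q(\cdot|i,a)\}.$$

A stationary policy is a map $f:S\to A$, and $F$ is the set of these maps. Let $r(f)$ be the vector with entries $r(i,f(i))$. Let $\mathcal Q(f)$ be the compact set of matrices whose $i$th row belongs to $\boldsymbol q(i,f(i))$ for every $i$.

For $0<\beta<1$, let $\underline\phi_\beta(f)$ and $\overline\phi_\beta(f)$ be the infimum and supremum of

$$\sum_{t=0}^\infty\beta^tQ_1\cdots Q_t\,r(f)\tag{1.1}$$

over all sequences $Q_1,Q_2,\ldots$ in $\mathcal Q(f)$, the empty product being the identity. The discounted reward of $f$ is the vector of intervals $\phi_\beta(f)=[\underline\phi_\beta(f),\overline\phi_\beta(f)]$, regarded as a box in $R^n$. In [7] it is introduced as the Hausdorff limit of the finite-horizon intervals. The two descriptions agree because (1.1) converges uniformly over all sequences. Put

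$$\phi(f)=\liminf_{\beta\to1^-}(1-\beta)\phi_\beta(f),\tag{1.2}$$

the set of points whose distance from $(1-\beta)\phi_\beta(f)$ tends to $0$ as $\beta\to1^-$. We write $[c,d]\le[c',d']$ when $c\le c'$ and $d\le d'$, and we write $<$ when the two boxes are also different.

**Definition** *We call $f^*\in F$ non-discounted optimal when no $f\in F$ satisfies $\phi(f^*)<\phi(f)$.*

Section 2 contains two lemmas on rigid operators. Section 3 evaluates $\phi(f)$, and Section 4 solves the optimality equations and proves the theorem.

## 2. Preliminaries

The following condition is in force throughout. It is weaker than the primitivity assumed in [7].

**Assumption A** *All matrices in $\bigcup_{f\in F}\mathcal Q(f)$ are irreducible.*

Call a map $T:R^n\to R^n$ *rigid*, with *gain* $\psi\in R$ and *bias* $h\in R^n$, if for every $x\in R^n$ the following three conditions are equivalent:

$$\text{(R1)}\ \ x-h\text{ is constant},\qquad\text{(R2)}\ \ Tx\ge\psi\mathbf e+x,\qquad\text{(R3)}\ \ Tx\le\psi\mathbf e+x.$$

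For a rigid map and any $c\in R$, $x\in R^n$, we have

$$Tx=c\,\mathbf e+x\iff c=\psi\ \text{ and }\ x-h\text{ is constant}.\tag{2.1}$$

Indeed, either side implies one of the three conditions, hence all of them, and hence the other side.

**Lemma 2.1** *Let $u\in R^n$. For each irreducible stochastic matrix $Q$, the map $x\mapsto u+Qx$ is rigid. Its gain is continuous on the set of such $Q$.*

*Proof.* We first recall the maximum principle:

$$\text{if }Qz\ge z\text{ or }Qz\le z,\text{ then }z\text{ is constant}.\tag{2.2}$$

Suppose $Qz\ge z$, and let $z_i$ be a largest entry. Since $\sum_jQ_{ij}(z_j-z_i)\ge0$, we have $z_j=z_i$ whenever $Q_{ij}>0$. By irreducibility this equality spreads to all states. The other case follows by changing the sign of $z$.

Now consider the square linear system in $(\psi,h)$

$$\psi\mathbf e+h-Qh=u,\qquad h_n=0.\tag{2.3}$$

In the homogeneous system, $Qh-h=\psi\mathbf e$ has one sign, so (2.2) gives $h=0$ and $\psi=0$. Thus (2.3) has a unique solution, which is continuous in $Q$ by Cramer's rule. For this solution,

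$$(u+Qx)-(\psi\mathbf e+x)=Q(x-h)-(x-h),$$

and rigidity follows from (2.2) and $Q\mathbf e=\mathbf e$. □

We say that $T$ is the *attained maximum* of maps $T_k$ $(k\in K)$ if, for each $x$, we have $Tx\ge T_kx$ for all $k$ and $Tx=T_kx$ for some $k$. An *attained minimum* is defined with the inequality reversed.

**Lemma 2.2** *Let $T$ be the attained maximum of rigid maps $T_k$ with gains $\psi_k$, and suppose that some $T_m$ has the largest gain. Then $T$ is rigid, with the gain $\psi$ and bias $h$ of $T_m$, and*

$$\psi_k=\psi\iff T_kh=Th.\tag{2.4}$$

*The same holds for an attained minimum and the smallest gain.*

*Proof.* Fix $x$, and choose $l$ with $Tx=T_lx$.

(R1)⇒(R2): We have $Tx\ge T_mx=\psi\mathbf e+x$.

(R2)⇒(R3): We have $T_lx\ge\psi_l\mathbf e+x$, so rigidity of $T_l$ gives $Tx=T_lx\le\psi_l\mathbf e+x\le\psi\mathbf e+x$.

(R3)⇒(R1): We have $T_mx\le\psi\mathbf e+x$, so rigidity of $T_m$ makes $x-h$ constant.

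For (2.4), note that $T_kh\le Th=\psi\mathbf e+h$. If $\psi_k=\psi$, rigidity of $T_k$ forces equality. Conversely, equality gives $\psi_k=\psi$ by (2.1).

For a minimum, reverse all inequalities. This only exchanges (R2) and (R3). □

## 3. Asymptotic Behavior of $\phi_\beta(f)$

To find the endpoints of $\phi(f)$, we use the operators

$$\underline L(f)x=r(f)+\min_{Q\in\mathcal Q(f)}Qx,\qquad\overline L(f)x=r(f)+\max_{Q\in\mathcal Q(f)}Qx.$$

**Theorem 3.1** *Under Assumption A, $\underline L(f)$ and $\overline L(f)$ are rigid for every $f\in F$.*

*Proof.* The rows of $Q$ range independently over compact sets. Hence these operators are the attained minimum and maximum of the maps $x\mapsto r(f)+Qx$, $Q\in\mathcal Q(f)$. By Lemma 2.1 those maps are rigid, and their gains have a smallest and a largest value on the compact set $\mathcal Q(f)$. Apply Lemma 2.2. □

Write $\underline\psi(f)$ and $\overline\psi(f)$ for the gains of $\underline L(f)$ and $\overline L(f)$.

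**Theorem 3.2** *Under Assumption A, $\phi(f)=[\underline\psi(f)\mathbf e,\overline\psi(f)\mathbf e]$ for every $f\in F$.*

*Proof.* We use the usual telescoping sum. Let $h$ be a bias of $\underline L(f)$. For any sequence $Q_1,Q_2,\ldots$ in $\mathcal Q(f)$,

$$r(f)\ge\underline\psi(f)\mathbf e+h-Q_{t+1}h\qquad(t\ge0).$$

Put $P_t=Q_1\cdots Q_t$. Multiplying by $\beta^tP_t$ and summing gives

$$\sum_{t=0}^\infty\beta^tP_t\,r(f)\ \ge\ \frac{\underline\psi(f)}{1-\beta}\,\mathbf e+h-(1-\beta)\sum_{t=0}^\infty\beta^tP_{t+1}h,$$

with equality when every $Q_t$ minimizes $Qh$. Since the $P_t$ are stochastic, each of the last two terms has norm at most $\|h\|$. Therefore

$$\bigl\|(1-\beta)\underline\phi_\beta(f)-\underline\psi(f)\mathbf e\bigr\|\le2(1-\beta)\|h\|.$$

The same argument with $\overline L(f)$ and reversed inequalities gives $(1-\beta)\overline\phi_\beta(f)\to\overline\psi(f)\mathbf e$. Both endpoints in (1.2) thus converge, and $\phi(f)$ is the box between their limits. □

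## 4. Non-discounted Optimal Policies

The left-side optimality equations of [7] are

$$\underline\psi^*+\underline h_i=\max_{a\in A}\Bigl(r(i,a)+\min_{q\in\boldsymbol q(i,a)}q\,\underline h\Bigr)\qquad(i\in S).\tag{4.1}$$

Let $A_i$ be the set of actions attaining the $i$th maximum. The right-side optimality equations are

$$\overline\psi^*+\overline h_i=\max_{a\in A_i}\Bigl(r(i,a)+\max_{q\in\boldsymbol q(i,a)}q\,\overline h\Bigr)\qquad(i\in S).\tag{4.2}$$

Let $A_i^*\subset A_i$ be the set of actions attaining this maximum. Adding constant vectors to $\underline h$ and $\overline h$ changes none of these sets. Put

$$F_1=\{f\in F\mid f(i)\in A_i\text{ for all }i\},\qquad F^*=\{f\in F\mid f(i)\in A_i^*\text{ for all }i\}.$$

The following statement contains Lemmas 4.2 and 4.3 and Theorem 4.1 of [7].

**Theorem 4.1** *Under Assumption A, the following hold.*

(i) *Equations (4.1) have a solution, with $\underline\psi^*$ unique and $\underline h$ unique up to a constant vector. Moreover, $\underline\psi^*=\max_{f\in F}\underline\psi(f)$, and $F_1$ is exactly the set of maximizers.*

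(ii) *Equations (4.2) have a solution, with $\overline\psi^*$ unique and $\overline h$ unique up to a constant vector. Moreover, $\overline\psi^*=\max_{f\in F_1}\overline\psi(f)$, and $F^*$ is exactly the set of maximizers. In particular, $F^*\ne\emptyset$.*

(iii) *Every $f^*\in F^*$ satisfies $\phi(f^*)=[\underline\psi^*\mathbf e,\overline\psi^*\mathbf e]$ and is non-discounted optimal.*

*Proof.* (i) Put $Tx=\max_{f\in F}\underline L(f)x$, so that (4.1) reads $T\underline h=\underline\psi^*\mathbf e+\underline h$. This maximum is attained, because the $i$th entry of $\underline L(f)x$ depends on $f$ only through $f(i)$. As $F$ is finite, Theorem 3.1 and Lemma 2.2 show that $T$ is rigid with gain $\max_f\underline\psi(f)$. Existence and uniqueness are now (2.1). By (2.4), $\underline\psi(f)=\underline\psi^*$ holds exactly when $\underline L(f)\underline h=T\underline h$, that is, when $f\in F_1$.

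(ii) In $F_1$ the actions are still chosen independently at each state. So the same argument applies to $Tx=\max_{f\in F_1}\overline L(f)x$.

(iii) The formula for $\phi(f^*)$ follows from (i), (ii) and Theorem 3.2. Suppose $\phi(f^*)\le\phi(f)$, that is, $\underline\psi^*\le\underline\psi(f)$ and $\overline\psi^*\le\overline\psi(f)$. By (i), the first inequality is an equality and $f\in F_1$. By (ii), the second is then an equality too. Hence $\phi(f)=\phi(f^*)$. □

**Remark** Parts (i) and (ii) identify $F^*$ as the set of lexicographic maximizers of $(\underline\psi(f),\overline\psi(f))$. There may be non-discounted optimal policies outside $F^*$.

We close with a numerical example. Let $S=\{1,2\}$ and $A=\{1,2,3\}$. Under every action, state 2 pays nothing and leads to state 1. In state 1, action $a$ pays $r(1,a)$ and leads to state 2 with a probability $p$ from the interval in Table 1. System (2.3) gives the gain $r(1,a)/(1+p)$, whose extremes form the last column.

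**Table 1** A two-state example

| $a=f(1)$ | $r(1,a)$ | Interval of $p$ | $[\underline\psi(f),\overline\psi(f)]$ |
|---|---|---|---|
| 1 | 12 | $[1/2,\,1]$ | $[6,\,8]$ |
| 2 | 12 | $[1/3,\,1]$ | $[6,\,9]$ |
| 3 | 11 | $[1/10,\,1]$ | $[5.5,\,10]$ |

Equations (4.1) are solved by $\underline\psi^*=6$ and $\underline h=(6,0)'$, with $A_1=\{1,2\}$. Equations (4.2) are solved by $\overline\psi^*=9$ and $\overline h=(9,0)'$, with $A_1^*=\{2\}$. Thus every policy with $f(1)=2$ is non-discounted optimal. Those with $f(1)=3$ are also optimal, although they lie outside $F^*$. The choice $p=1$ gives a periodic matrix, so the example satisfies Assumption A but not the primitivity condition of [7].

## References

[1] M. Akian, S. Gaubert and A. Hochart: Generic uniqueness of the bias vector of finite zero-sum stochastic games with perfect information. arXiv:1610.09651.

[2] K. Chatterjee, E. K. Goharshady, M. Karrabi, P. Novotný and Đ. Žikelić: Solving long-run average reward robust MDPs via stochastic games. arXiv:2312.13912.

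[3] J. Cochet-Terrasson, S. Gaubert and J. Gunawardena: A constructive fixed point theorem for min-max functions. *Dynamics and Stability of Systems*, **14** (1999) 407–433.

[4] S. Gaubert and J. Gunawardena: The Perron–Frobenius theorem for homogeneous, monotone functions. *Transactions of the American Mathematical Society*, **356** (2004) 4931–4950.

[5] D. J. Hartfiel: *Markov Set-Chains* (Springer-Verlag, Berlin, 1998).

[6] A. J. Hoffman and R. M. Karp: On nonterminating stochastic games. *Management Science*, **12** (1966) 359–370.

[7] M. Hosaka and M. Kurano: Non-discounted optimal policies in controlled Markov set-chains. *Journal of the Operations Research Society of Japan*, **42**, No. 3 (1999).

[8] M. Hosaka and M. Kurano: A span seminorm approach to controlled Markov set-chains. Chiba University repository, opac.ll.chiba-u.jp/da/curator/900024419.

[9] R. A. Howard: *Dynamic Programming and Markov Processes* (MIT Press, Cambridge MA, 1960).

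[10] V. Kozyakin: Hourglass alternative and the finiteness conjecture for the spectral characteristics of sets of non-negative matrices. arXiv:1507.00492.

[11] M. Kurano, J. Song, M. Hosaka and Y. Huang: Controlled Markov set-chains with discounting. *Journal of Applied Probability*, **35** (1998) 293–302.

[12] E. Seneta: *Non-negative Matrices and Markov Chains* (Springer-Verlag, New York, 1981).

[13] Y. Takahashi: Weak D-Markov chain and its application to a queueing network. G. Iazeolla, P. J. Courtois and A. Hordijk (eds.): *Mathematical Computer Performance and Reliability* (North-Holland, Amsterdam, 1984), 153–165.

[14] A. Tewari and P. L. Bartlett: Bounded parameter Markov decision processes with average reward criterion. *Learning Theory, COLT 2007* (Springer-Verlag, Berlin, 2007), 263–277.

[15] S. Wang and N. Si: Bellman optimality of average-reward robust Markov decision processes with a constant gain. arXiv:2509.14203.
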